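\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\oF}{\overline F}
\newcommand{\ox}{\overline x}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{\bf A Short Proof of Linear Convergence for Variable Bregman Stochastic Coordinate Descent under a Level-set Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Zhu stated that variable Bregman stochastic coordinate descent (VBSCD) converges linearly in expectation when a level-set subdifferential error bound holds at one point. They considered a critical point, a local minimizer and a global minimizer. We give a short, self-contained analysis based on one model inequality, one use of the error bound and a geometric series. It proves their theorem for local minimizers as stated. It needs no semi-convexity and improves the rate constant by a factor of at least the number of blocks. Their other two statements are false as printed, and we give counterexamples. In those two cases we prove the claimed rates under the initialization condition on which the original proofs rely, or under an isolation condition. With no added hypothesis, we prove linear rates almost surely and with high probability, respectively.
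\end{abstract}

\section{Introduction}
We study the block-structured problem
\[
\text{(P)}\qquad \min_{x\in\RR^n}\ F(x)=f(x)+\sum_{i=1}^N g_i(x_i),\qquad x_i\in\RR^{n_i},\quad n_1+\dots+n_N=n,
\]
in which $f$ is smooth and no term has to be convex. Our subject is the linear convergence result of Zhao and Zhu \cite[Theorems 4.1--4.3]{ZZ}. Our assumptions and theorems are numbered to match theirs.

\subsection{Notations and assumptions}
We write $\BB(x;\eta)$ for a closed Euclidean ball, $[F\le c]$ for a level set, and $\partial$ for the limiting subdifferential \cite{RW}. A point $x$ is critical if $0\in\partial F(x)$. For an event $G$, we put $\EE[X;G]=\EE[X\mathbf 1_G]$. The Bregman distance of a kernel $K$ is
\[
D(x,y)=K(y)-K(x)-\langle\nabla K(x),y-x\rangle .
\]
The next two assumptions are always in force.

\begin{assumption}
The gradient of $f$ is $L$-Lipschitz. Each $g_i$ is proper, lower semicontinuous, and continuous on its domain. The level sets of $F$ are bounded.
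\end{assumption}

\begin{assumption}
Every pair $(K,\epsilon)$ that we use is \emph{admissible}: $K$ is $m$-strongly convex, $\nabla K$ is $M$-Lipschitz, and $0<\underline\epsilon\le\epsilon\le\overline\epsilon<m/L$.
\end{assumption}

We take $f$ finite. The proofs are the same if $f$ has a convex domain containing that of $\sum_i g_i$. We do not need the semi-convexity of the $g_i$ assumed in \cite{ZZ}. Set
\[
a=\frac{m-\overline\epsilon L}{2\overline\epsilon},\qquad \Lambda=L+\frac{M}{\underline\epsilon},\qquad\text{so that } 0<2a\le\Lambda .
\]

\subsection{The VBSCD method}
Fix $x\in\dom F$ and an admissible pair. Let $y^{(i)}$ denote $x$ with its $i$th block replaced by $y_i$, and define
\[
q_i(y_i)=\langle\nabla_i f(x),y_i-x_i\rangle+g_i(y_i)-g_i(x_i)+\tfrac1\epsilon D(x,y^{(i)}).
\]
Choose a minimizer $t_i$ of $q_i$; it exists by Lemma~\ref{lem:model}. The $i$th block update and the total decrease over all blocks are
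\[
T_i(x)=t^{(i)},\qquad S(x)=\sum_{i=1}^N\big[F(x)-F(T_i(x))\big].
\]

\noindent\rule{\textwidth}{1pt}\\
\textbf{VBSCD.} Start from $x^0\in\dom F$. For $k=0,1,\dots$, take an admissible pair $(K^k,\epsilon^k)$, draw $i(k)$ uniformly from $\{1,\dots,N\}$ independently of the past, and set $x^{k+1}=T_{i(k)}(x^k)$.\\
\rule{\textwidth}{1pt}

\smallskip
Only block $i(k)$ moves. In \cite{ZZ} the subproblem is displayed as a minimization over $\RR^n$, which is the same for block-separable kernels, and the analysis there treats the other blocks as fixed throughout.

The pair and the choice of minimizers at step $k$ may depend on $i(0),\dots,i(k-1)$. Let $\EE_k$ be the expectation given these indices and let $S_k=S(x^k)$. Then
\begin{equation}\label{eq:mean}
\EE_kF(x^{k+1})=F(x^k)-S_k/N .
\end{equation}
Every finite index sequence has positive probability. Hence a property of finitely many iterates that holds almost surely (a.s.) holds for every realization.

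\subsection{The error bound and related conditions}
\begin{definition}
Let $C$ be a nonempty compact set on which $F$ has a constant finite value $\oF$. The \emph{level-set subdifferential error bound} (LS-EB) holds around $C$ if there are $c_0,\eta,\nu>0$ such that
\[
\dist(x,[F\le\oF])\le c_0\dist(0,\partial F(x))\quad\text{whenever } \dist(x,C)\le\eta,\ \ \oF<F(x)<\oF+\nu .
\]
\end{definition}
The case $C=\{\ox\}$ is LS-EB at $\ox$, as used in \cite{ZZ}. If LS-EB holds at each point of $C$, a finite subcover shows that it holds around $C$, as in \cite[Lemma 6]{BST}. Fix $0<\nu_0\le\min\{\nu,a\eta^2/4\}$, which plays the role of $\nu/\mathcal N$ in \cite{ZZ}, and put
\begin{gather*}
U=\{x:\dist(x,C)\le\eta/2,\ F(x)<\oF+\nu_0\},\qquad \Delta_k=F(x^k)-\oF,\\
\theta=1+c_0\Lambda,\qquad \gamma=\frac{\Lambda\theta^2}{2a}>1,\qquad \beta=1-\frac1{N\gamma}\in(0,1).
\end{gather*}
We allow $F(x)=\oF$ in $U$ because the method may reach this level in finitely many steps. Our rate is $\beta$. The rate in \cite{ZZ} is $1-1/b$, where
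\[
b=N+\frac{N^2\theta^2(\Lambda+2L)}{2a}>N^2\gamma .
\]
Thus $1-\beta>N/b$, and even $\beta^{1/N}\le 1-1/(N^2\gamma)<1-1/b$.

The following three conditions are assumed only where mentioned. Each is implied by the corresponding hypothesis in the theorems of \cite{ZZ}.

\begin{assumption}[Separation]\label{as:sep}
The iterates lie a.s.\ in a fixed closed ball, and all critical points in this ball have the same value.
\end{assumption}
\begin{assumption}[Growth]\label{as:growth}
$F(x)<F(y)+a\|y-x\|^2$ for all $x\in U$ and $y\notin\BB(\ox;\eta)$.
\end{assumption}
\begin{assumption}\label{as:convex}
The intersection of $[F\le\oF]$ with $\BB(\ox;\eta)$ is convex.
\end{assumption}

\subsection{Related works}
Linear rates in expectation for randomized proximal coordinate descent are known under global conditions: strong convexity \cite{RT}, a Luo--Tseng type error bound \cite{PN}, or the proximal Polyak--\L ojasiewicz inequality \cite{KNS}. The local analysis of \cite{ZZ} imports several results on Bregman envelopes from Zhu and Deng \cite{ZD}; see also \cite{ZDLZ}. It then runs a finite-length argument in the style of \cite{ABS} and deduces the rate last.

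Two recent papers are close to our subject. Z.~Yang, Jiang, Liu and Yue \cite{YJLY} obtain rates in expectation under a global error bound, and almost sure rates when a local bound holds at every stationary point. W.~Yang \cite{Y} proves almost sure finite length for nonsmooth Kurdyka--\L ojasiewicz functions, by telescoping a regularized desingularizing function. Both allow more general moduli than we do, but they assume regularity at more than the single point considered in \cite{ZZ}.

Most of our ingredients have precedents.
\begin{itemize}
\item Comparing the sum of the block decreases with a full proximal model is standard \cite{RT,KNS}. Testing the model at a nearest point of the target set goes back to \cite{LT}, and to \cite{ZD} for level sets.
\item The point assembled from all block updates appears in \cite{PT,Y}. The paper \cite{Y} also uses the lower bound for the block decreases in our Lemma~\ref{lem:model}(ii), and the event that the sampled block captures a fixed share of the total decrease.
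\item Restricting expectations to the event that the iterates have not left a neighborhood is a common device; see, for example, \cite{LDBDM}.
\item In Proposition~\ref{prop:stay}, the first case condenses a step of \cite{ZZ,ABS}. The second is a variant of the classical capture argument \cite{B}.
\end{itemize}

\subsection{Main contributions and outline}
We prove the rate first, so that finite length follows by summing a geometric series. The estimates behind the rates in expectation are Lemma~\ref{lem:model} and Propositions~\ref{prop:key}, \ref{prop:rate} and~\ref{prop:stay}. They use no envelope calculus, no martingale convergence theorem, and no result of \cite{ZZ} or \cite{ZD}.

Not everything printed in \cite{ZZ} can be proved. Lemma 4.1 there passes from a bound on the expectation of $\sum_k\sqrt{S_k/N}$ to a deterministic almost sure bound $d$, and this inference is invalid. An initialization condition involving $d$, called (D) below, is a hypothesis of their Theorem 4.2. It is taken for granted in their Theorems 4.1 and 4.3. Our results are as follows.
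\begin{itemize}
\item Theorem 4.2 of \cite{ZZ} holds as stated, with $d$ any number having the property asserted in that lemma, and with the better rate $\beta$.
\item Theorems 4.1 and 4.3 of \cite{ZZ} are false as printed (Example~\ref{ex:slow}). Their rates hold under (D), and also under an isolation condition (I). One further assertion of their Theorem 4.1, about the value at the mean of the limit, must in general be weakened to an inequality (Example~\ref{ex:disc}).
\item With no added hypothesis, linear convergence holds almost surely at a cluster point, and with probability close to one near a minimizer.
\end{itemize}
Section~\ref{sec:basic} treats a single iteration. Section~\ref{sec:conv} shows that cluster points are critical. Section~\ref{sec:linear} contains the three theorems and the counterexamples.

\section{Basic properties of the block Bregman mappings}\label{sec:basic}
Fix $x\in\dom F$ and an admissible pair. Put
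\[
q(y)=\sum_{i=1}^Nq_i(y_i),\qquad t=(t_1,\dots,t_N),\qquad r=\|t-x\| .
\]
Then $t$ minimizes $q$, and $q_i(t_i)\le q_i(x_i)=0$ for each $i$.

\begin{lemma}\label{lem:model}
Each $q_i$ attains its minimum, and the following hold.
\begin{itemize}
\item[\rm(i)] $F(y)+a\|y-x\|^2\le F(x)+q(y)\le F(y)+\frac\Lambda2\|y-x\|^2$ for all $y$.
\item[\rm(ii)] $a\|T_i(x)-x\|^2\le F(x)-F(T_i(x))$ for all $i$, and $ar^2+|q(t)|\le S(x)$.
\item[\rm(iii)] $ar^2\le F(x)-F(t)$ and $\dist(0,\partial F(t))\le\Lambda r$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $F(x)+q(y)=F(y)+h(y)$ with the smooth function
\[
h(y)=f(x)+\langle\nabla f(x),y-x\rangle-f(y)+\tfrac1\epsilon\sum_iD(x,y^{(i)}).
\]
The terms involving $f$ add up to at most $\frac L2\|y-x\|^2$ in absolute value. The sum of Bregman distances lies between $\frac m2\|y-x\|^2$ and $\frac M2\|y-x\|^2$. This gives (i). In particular $q$ is lower semicontinuous and level-bounded, so $q$ and each $q_i$ attain their minima.

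Taking $y=T_i(x)$ in (i) gives $a\|t_i-x_i\|^2+|q_i(t_i)|\le F(x)-F(T_i(x))$. This inequality and its sum over $i$ yield (ii).

Taking $y=t$ in (i) gives the first part of (iii). Since $t$ minimizes $F+h$, we have $-\nabla h(t)\in\partial F(t)$. Finally,
\[
\nabla h(t)=\nabla f(x)-\nabla f(t)+\tfrac1\epsilon\big(\nabla_iK(t^{(i)})-\nabla_iK(x)\big)_{i=1}^N
\]
has norm at most $\Lambda r$.
\end{proof}

The error bound enters only through the next proposition.

\begin{proposition}\label{prop:key}
If LS-EB holds around $C$, then $F(x)-\oF\le\gamma S(x)$ for all $x\in U$.
\end{proposition}
\begin{proof}
Let $z$ be a point of $[F\le\oF]$ nearest to $t$. We claim that $\|z-t\|\le c_0\Lambda r$. This is trivial if $F(t)\le\oF$. Otherwise $ar^2\le F(x)-F(t)<\nu_0\le a\eta^2/4$. Then $\dist(t,C)\le\eta$ and $\oF<F(t)<\oF+\nu$, so the claim follows from LS-EB and Lemma~\ref{lem:model}(iii).

Hence $\|z-x\|\le\theta r$. By the minimality of $t$ and Lemma~\ref{lem:model}(i),
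\[
F(x)+q(t)\le F(x)+q(z)\le\oF+\tfrac\Lambda2\theta^2r^2=\oF+\gamma ar^2 .
\]
Therefore $F(x)-\oF\le\gamma ar^2+|q(t)|\le\gamma S(x)$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
\begin{proposition}\label{prop:crit}
{\rm(i)} Suppose that $y^j\to\hat x$, $\sup_jF(y^j)<\infty$ and $S(y^j)\to0$, where the admissible pair may vary with $j$. Then $\hat x$ is critical and $F(y^j)\to F(\hat x)$.

{\rm(ii)} Every realization of VBSCD is bounded, and $F(x^k)\downarrow F(\hat x)$ for each of its cluster points $\hat x$. Almost surely, all cluster points are critical.
\end{proposition}
\begin{proof}
(i) Let $t^j$ be the point $t$ associated with $y^j$. Lemma~\ref{lem:model} gives $t^j\in\dom F$, $t^j\to\hat x$ and $\dist(0,\partial F(t^j))\to0$. By lower semicontinuity $\hat x\in\dom F$, so $F(y^j)$ and $F(t^j)$ tend to $F(\hat x)$. The closedness of $\partial F$ gives $0\in\partial F(\hat x)$.

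(ii) The values $F(x^k)$ do not increase. So the iterates stay in a compact level set, on which $F$ is continuous. By \eqref{eq:mean}, $\EE\sum_kS_k\le N(F(x^0)-\min F)$. Thus $S_k\to0$ a.s., and (i) applies.
\end{proof}

\section{Linear convergence}\label{sec:linear}
Adapting a term from \cite{ZZ}, we say that \emph{Property A} holds if, along every realization, $x^k\in U$ implies $F(x^{k+1})\ge\oF$. It will be verified in each of the three theorems. For $\Delta_0\ge0$, define
\[
G_k=\{x^0,\dots,x^k\in U\},\qquad G=\bigcap_kG_k,\qquad R=\frac{\sqrt{\Delta_0/a}}{1-\sqrt\beta}.
\]

\begin{proposition}[Rates before exit]\label{prop:rate}
Assume LS-EB around $C$, Property A, and $x^0\in U$.
\begin{itemize}
\item[\rm(i)] $\EE[\Delta_{k+1};G_{k+1}]\le\beta\,\EE[\Delta_k;G_k]$ for all $k$.
\item[\rm(ii)] Almost surely on $G$, the iterates converge to a point $x^\infty$ with $F(x^\infty)=\oF$. Moreover, $\EE[\|x^k-x^\infty\|;G]\le R\beta^{k/2}$.
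\item[\rm(iii)] If $\dist(x^0,C)\le\eta/4$, then $\PP(G)\ge1-4R/\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
The event $G_k$ is determined before $i(k)$ is drawn. On it, $\Delta_{k+1}\ge0$ by Property A, and $\EE_k\Delta_{k+1}\le\beta\Delta_k$ by \eqref{eq:mean} and Proposition~\ref{prop:key}. Since $G_{k+1}\subset G_k$, this proves (i).

Let $\ell_k=\|x^{k+1}-x^k\|\mathbf 1_{G_k}$. Lemma~\ref{lem:model}(ii) gives $a\ell_k^2\le\Delta_k\mathbf 1_{G_k}$. By (i) and the Cauchy--Schwarz inequality, $\EE\ell_k\le\sqrt{\Delta_0/a}\,\beta^{k/2}$. Hence
\[
\EE\sum_{j\ge k}\ell_j\le R\beta^{k/2}.
\]
This gives the convergence and the bound in (ii). Also $\Delta_k\downarrow0$ a.s.\ on $G$ by (i), so $F(x^\infty)=\oF$.

Since $F(x^k)$ does not increase, the iterates can leave $U$ only by moving farther than $\eta/2$ from $C$. In case (iii) this requires $\sum_j\ell_j>\eta/4$, and Markov's inequality applies.
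\end{proof}

When $G$ is the sure event, these are rates in ordinary expectation. We give two conditions that ensure this. Call $C$ \emph{isolated} if some neighborhood of $C$ contains no critical point of value $\oF$ outside $C$. Examples are an isolated critical point and the set of all critical points of value $\oF$.

\begin{proposition}[Confinement]\label{prop:stay}
Under the hypotheses of Proposition~\ref{prop:rate}, every realization stays in $U$ in each of the following cases.
\begin{itemize}
\item[\rm(D)] $C=\{\ox\}$, and some number $d$ satisfies
\[
\sum_{k}\sqrt{S_k/N}\le d\ \text{ a.s.},\qquad \|x^0-\ox\|+\frac{d\sqrt b}{2\sqrt a}+\sqrt{\frac{\Delta_0}{a}}<\frac\eta2 .
\]
\item[\rm(I)] $C$ is isolated and $x^0$ is sufficiently close to $C$. The threshold does not depend on the choice of admissible pairs.
\end{itemize}
In case {\rm(I)} we also have $x^\infty\in C$ a.s.
\end{proposition}
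\begin{proof}
(D) Suppose that $x^0,\dots,x^k\in U$, and put $u_l=\sqrt{\Delta_l}$. For $l\le k$,
\[
\sqrt a\,\|x^{l+1}-x^l\|\le\sqrt{u_l^2-u_{l+1}^2}\le\sqrt{2u_l(u_l-u_{l+1})}\le\tfrac12u_l+(u_l-u_{l+1}).
\]
Proposition~\ref{prop:key} and $N\gamma\le b$ give $u_l\le\sqrt{bS_l/N}$. Summing over $l$ yields $\|x^{k+1}-\ox\|<\eta/2$, so $x^{k+1}\in U$.

(I) Choose $\delta\in(0,\eta/4]$ such that no critical point of value $\oF$ satisfies $0<\dist(x,C)\le2\delta$. By compactness and Proposition~\ref{prop:crit}(i), there is $\sigma\in(0,a\delta^2]$ such that, for any admissible pair, no point satisfies
\begin{equation}\label{eq:shell}
\delta\le\dist(x,C)\le2\delta,\qquad |F(x)-\oF|<\sigma,\qquad S(x)<N\sigma .
\end{equation}
Take $x^0$ so close to $C$ that $\dist(x^0,C)<\delta$ and $\Delta_0<\sigma$. If $\dist(x^k,C)<\delta$, the next step is shorter than $\sqrt{\sigma/a}\le\delta$. So $\dist(x^{k+1},C)<2\delta$ and $x^{k+1}\in U$. Property A then gives $0\le S_{k+1}\le N\Delta_{k+1}<N\sigma$. As \eqref{eq:shell} is impossible, $\dist(x^{k+1},C)<\delta$, which closes the induction. The limit is a.s.\ critical with value $\oF$, so it lies in $C$.
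\end{proof}

Condition (D), with $x^0\in U$, is the initialization condition (1)--(2) of \cite[Proposition 4.1]{ZZ}. It is restrictive. For $F=\|x\|^2$ on $\RR^2$ and generic $x^0$, no finite $d$ exists, because one coordinate may be skipped arbitrarily long. Condition (I) covers such problems.

\subsection{Linear convergence at a critical point}
\begin{theorem}\label{th:crit}
{\rm(i)} Let $\ox$ be a critical cluster point of a realization $\omega$. Assume LS-EB around a set $C\ni\ox$ and Assumption~\ref{as:sep}. Let $k_0$ be such that $x^{k_0}(\omega)\in U$ and the method restarted there satisfies {\rm(D)} or {\rm(I)}; such a $k_0$ always exists if $C$ is isolated. Let $\EE'$ be the expectation given that the first $k_0$ indices are those of $\omega$. Then, for $k\ge k_0$,
\[
\EE'\Delta_{k+1}\le\beta\,\EE'\Delta_k,\qquad
\|\EE'x^k-\EE'x^\infty\|\le\frac{\sqrt{\Delta_{k_0}(\omega)/a}}{1-\sqrt\beta}\,\beta^{(k-k_0)/2},
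\]
and so $\sum_k\EE'\Delta_k<\infty$. If $C=\{\ox\}$, then $\EE'x^\infty\in\BB(\ox;\eta/2)$, Assumption~\ref{as:convex} gives $F(\EE'x^\infty)\le\oF$, and {\rm(I)} gives $\EE'x^\infty=\ox$.

{\rm(ii)} Under Assumptions 1 and 2 alone, almost every realization has the following property. If LS-EB holds at one of its cluster points $\ox$, then $x^k\to\ox$ and
\[
\limsup_k\Delta_k^{1/k}\le\beta^{1/N},\qquad \limsup_k\|x^k-\ox\|^{1/k}\le\beta^{1/(2N)} .
\]
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:crit}(ii) and Assumption~\ref{as:sep}, $F(x^k)\downarrow\oF$ a.s. Hence Property A holds, and Propositions~\ref{prop:rate} and~\ref{prop:stay} apply to the restarted method. For the last sentence, recall that a compact convex set containing $x^\infty$ a.s.\ also contains its mean.

(ii) We use L\'evy's form of the Borel--Cantelli lemma \cite[Section 12.15]{W}. It states that, for events $A_k$ determined by $i(0),\dots,i(k)$, the ratio $\sum_{k\le l}\mathbf 1_{A_k}\big/\sum_{k\le l}\EE_k\mathbf 1_{A_k}$ tends to $1$ a.s.\ on the event that the denominator diverges.

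Call step $k$ \emph{greedy} if $i(k)$ is the smallest index minimizing $F(T_i(x^k))$. Given the past, this has probability $1/N$. Apply the lemma to $A_k=\{x^k\in B\text{ and step }k\text{ is greedy}\}$ for each ball $B$ with rational center and radius. Almost surely, for every such ball that is visited infinitely often, the greedy visits have limiting frequency $1/N$.

Fix such a realization and a cluster point $\ox$ at which LS-EB holds. Then $\Delta_k\downarrow0$. Choose a rational ball $B$ and $\delta>0$ with $\BB(\ox;2\delta)\subset B\subset\BB(\ox;\eta/2)$. Let $k_j$ be the time of the $j$th visit to $B$, so that $x^{k_j}\in U$ for large $j$. By Proposition~\ref{prop:key}, a greedy step from $U$ gives $\Delta_{k+1}\le\Delta_k-S_k/N\le\beta\Delta_k$. No step increases $\Delta_k$. Therefore
\[
a\|x^{k_j+1}-x^{k_j}\|^2\le\Delta_{k_j}\le\beta^{\,j/N-o(j)} .
\]
So the steps that start in $B$ have finite total length. Take a visit within $\delta$ of $\ox$, late enough that the remaining part of this length is less than $\delta$. By induction the iterates never leave $B$ again. Thus $k_j-j$ is eventually constant, and the last display gives convergence to $\ox$ with both rates.
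\end{proof}

\subsection{Linear convergence to a local minimizer}
Case (D) of the next theorem contains Theorem 4.2 of \cite{ZZ}.

\begin{theorem}\label{th:local}
Assume LS-EB at $\ox$ and Assumption~\ref{as:growth}. Let $\ox$ minimize $F$ on $\BB(\ox;\eta)$, and let $x^0\in U$.

{\rm(i)} Under {\rm(D)} or {\rm(I)}, every realization stays in $U$, we have $\EE\Delta_{k+1}\le\beta\,\EE\Delta_k$, and
\begin{equation}\label{eq:rates}
\EE\Delta_k\le\beta^k\Delta_0,\qquad \|\EE x^k-\EE x^\infty\|\le\EE\|x^k-x^\infty\|\le R\beta^{k/2}.
\end{equation}
In particular $\sum_k\EE\Delta_k<\infty$. The point $\EE x^\infty$ lies in $\BB(\ox;\eta/2)$. Under Assumption~\ref{as:convex} it is a local minimizer with value $\oF$.

{\rm(ii)} Without {\rm(D)} or {\rm(I)}, we have $\PP(G)\to1$ as $x^0\to\ox$ in $\dom F$. When $\PP(G)>0$, the bounds \eqref{eq:rates} hold for $\EE[\,\cdot\mid G]$ with $\Delta_0$ and $R$ divided by $\PP(G)$, and the assertions about $\EE x^\infty$ hold for $\EE[x^\infty\mid G]$.
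\end{theorem}
\begin{proof}
If $x^k\in U$, then Lemma~\ref{lem:model}(ii) and Assumption~\ref{as:growth} force $x^{k+1}\in\BB(\ox;\eta)$, where $F\ge\oF$. So Property A holds. The estimates now follow from Propositions~\ref{prop:rate} and~\ref{prop:stay}, together with the fact that $R\to0$ as $x^0\to\ox$ in $\dom F$.

On $G$, the limit lies a.s.\ in $\BB(\ox;\eta/2)\cap[F\le\oF]$. Its mean lies in the ball, and under Assumption~\ref{as:convex} it lies in the intersection. Every point of the intersection is an interior minimizer of $F$ on $\BB(\ox;\eta)$.
\end{proof}

\subsection{Linear convergence to a global minimizer}
\begin{theorem}\label{th:global}
Let LS-EB hold at a global minimizer $\ox$, and let $x^0\in U$. Then the conclusions of Theorem~\ref{th:local} hold without Assumption~\ref{as:growth}, with ``global minimizer'' in place of ``local minimizer''.

If LS-EB holds at every global minimizer, then \eqref{eq:rates} holds for all $x^0\in\dom F$ sufficiently close to $C=\arg\min F$, with the constants belonging to $C$.
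\end{theorem}
\begin{proof}
Property A holds because $\oF=\min F$, so the preceding proof applies. The set $\arg\min F$ is compact and isolated. The last assertion therefore follows from Proposition~\ref{prop:rate} and case (I) of Proposition~\ref{prop:stay}.
\end{proof}

\subsection{Counterexamples to the unrestricted statements}
Both examples have two scalar blocks and $K=\frac12\|\cdot\|^2$. Both satisfy the standing assumptions of \cite{ZZ}.

\begin{example}[Sublinear convergence in expectation]\label{ex:slow}
For $x=(s,y)$, let
\[
f(s,y)=y^2-\tfrac12\tanh s\,\sin^2y,\qquad g_1(s)=\tfrac13(|s|-1)_+^3,\qquad g_2=0,\qquad\epsilon=\tfrac15 .
\]
The function $g_1$ is convex. Since $|f_{ss}|\le1$, $|f_{sy}|\le\frac12$ and $|f_{yy}|\le3$, we may take $L=4$. Moreover $F\ge y^2/2+g_1(s)$, and $\partial_yF=\lambda y$ with $\lambda=\lambda(s,y)\in[1,3]$.

It follows that $F$ is level-bounded and that its critical points form the segment $[-1,1]\times\{0\}$, which is the set of global minimizers. So the separation and convexity assumptions of \cite{ZZ} hold. For $|s|\le1$, the distance to the segment is $|y|\le|\partial_yF|$. Thus LS-EB holds at $(\overline s,0)$ whenever $|\overline s|<1$, with $c_0=1$ and $\eta=1-|\overline s|$.

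Start at any point with $s\ge-1$ and $0<|y|<1$. A $y$-step multiplies $y$ by a factor in $[\frac25,\frac45]$. An $s$-step produces the solution $s^+$ of
\begin{equation}\label{eq:sstep}
s^++\tfrac15(s^+-1)_+^2=s+\frac{\sin^2y}{10\cosh^2s}.
\end{equation}
Both steps preserve the conditions on $s$ and $y$.

Under repeated $s$-steps, $y$ is fixed, and $s$ gains at least $\sin^2y/(10\cosh^21)$ per step until it exceeds $1$. So $s^J>1$ with probability at least $2^{-J}$, for some $J$. Once $u=s-1$ is positive, \eqref{eq:sstep} gives $u^+>0$ and $u^++(u^+)^2/5\ge u$, whence $1/u^+\le1/u+1/5$. On the event $\{s^J>1\}$ we therefore have $s^k-1\ge c/k$ for all $k>J$, whatever the later indices, with a constant $c>0$.

Also $\EE(y^k)^2\le(41/50)^k$. Using $F\ge g_1$ and \eqref{eq:sstep}, we find $c'>0$ such that, for $k>J$,
\[
\EE F(x^k)\ge c'k^{-3},\qquad \EE s^k-\EE s^{k+1}\ge c'k^{-2}-(41/50)^k .
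\]
So neither $\EE F(x^k)$ nor $\EE x^k$ converges linearly. Since $x^0$ can be arbitrarily close to $\ox=0$, all three assertions of \cite[Theorem 4.3]{ZZ} fail.

If $x^0$ is near $0$, Theorem~\ref{th:global} shows that with positive probability the iterates converge to some $(\overline s,0)$ with $|\overline s|\le\frac12$, where LS-EB holds. The lower bounds above apply to a restart at any time $k_0$ of such a realization. Hence both rates in \cite[Theorem 4.1]{ZZ} fail as well.
\end{example}

\begin{example}[The value at the mean limit]\label{ex:disc}
Theorem 4.1(ii) of \cite{ZZ} also asserts $F(\EE'x^\infty)=\oF$ under Assumption~\ref{as:convex}. Let $p=(-4,-4)$, $\varrho=\|p\|$, $g_1=g_2=0$, and
\[
f(x)=\phi(\|x-p\|),\qquad \phi'(\tau)=\min\{\tau,|\tau-\varrho|\},\qquad\phi(\varrho)=0 .
\]
Here $L=1$, and we take $\epsilon=\frac12$. The set $[F\le0]$ is the disc $\BB(p;\varrho)$, and $F<0$ in its interior. The critical points are $p$ and the boundary circle. Outside the disc, with $w=\|x-p\|-\varrho$, we have $F=w^2/2$ and $\nabla F=w\nabla w$. So LS-EB holds at every point of the circle.

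On the unit ball, both components of $\nabla w$ lie in $[\frac12,1]$. If $w>0$ and $\|x\|+2w<1$, a step therefore has length $\ell\in[w/4,w/2]$ and lowers $w$ by an amount in $[\ell/2,\ell]$. Hence $w^+\in[w/2,7w/8]$, and $\|x\|+2w$ does not increase. Starting from $x^0=(0.1,0.1)$, all realizations stay in the unit ball and converge, uniformly and geometrically, to points of the circle.

The separation hypothesis of \cite{ZZ} holds because $\varrho>2$, and Assumption~\ref{as:convex} is clear. Even (D) holds for large $k_0$, since $S_k/N\le F(x^k)$. After any restart, the two constant index sequences lead to different limits. By uniform convergence, so do all continuations of sufficiently long initial segments of these sequences. Thus $x^\infty$ is a random point of the circle that is not a.s.\ constant. Its mean lies in the open disc, so $F(\EE'x^\infty)<0=\oF$.
\end{example}

\end{document}
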